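# Constant Amplitude Signals Are Least Favorable Beyond AMP, but Not for FISTA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery algorithms in compressed sensing (CS) are usually compared on random instances, so it matters which instances are hard. Maleki and Baraniuk proved that, at fixed sparsity and energy, coefficients of constant amplitude are least favorable for approximate message passing (AMP). They reported the same as an empirical finding for iterative soft thresholding (IST) and its accelerated version, FISTA. We extend their theorem to orthogonal AMP on every orthogonally invariant matrix ensemble. We also show that constant amplitude maximizes the LASSO error at each fixed regularization parameter. Both results rest on a new comparison of soft thresholding risks at equal detection rates. We then disprove the empirical finding for FISTA: it fails against every non-constant amplitude law once the signal is sparse enough and the noise is small. For IST we prove the finding for very sparse signals in a range of noise levels.**

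## I. First order methods for sparse recovery

### A. The LASSO problem

We observe $y=Ax_o+w$, where $A$ is $n\times N$, $n/N\to\delta\in(0,1)$, and $w$ has iid $N(0,\nu)$ entries. The LASSO estimate $x_\lambda$ minimizes
$$\mathcal C(x)=\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .$$
Soft thresholding is $\eta(x;\theta)=(|x|-\theta)_+\operatorname{sign}(x)$. All algorithms start from zero.

### B. IST and FISTA

Both algorithms have the form
$$x^{t+1}=\eta\big(\tilde x^t+sA^*(y-A\tilde x^t);s\lambda\big),\qquad \tilde x^t=x^t+\beta_t(x^t-x^{t-1}).$$
IST uses $\beta_t=0$. FISTA uses $\beta_0=0$ and $\beta_t=(t-1)/(t+2)$ for $t\ge1$. A tilde denotes this extrapolation for any sequence.

For these two algorithms, the entries of $\sqrt nA$ are iid from a fixed sub-Gaussian law with mean zero and variance one. The step size is any fixed $s\in(0,1/L]$, where $L=(1+\delta^{-1/2})^2=\lim\|A\|_{\rm op}^2$.

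### C. AMP and orthogonal AMP (OAMP)

For iid $N(0,1/n)$ entries, AMP [2] is
$$x^{t+1}=\eta(x^t+A^*z^t;\theta_t),\qquad z^t=y-Ax^t+\tfrac1n\|x^t\|_0\,z^{t-1}.$$
Its counterpart for orthogonally invariant matrices is OAMP [3], also called vector AMP [4]:
$$r^t=q^t+h_t(A^*A)A^*(y-Aq^t),\qquad q^{t+1}=\frac{\eta(r^t;\vartheta_t)-d_tr^t}{1-d_t},\qquad x^{t+1}=\eta(r^t;\theta_t).$$
Here $d_t$ is the fraction of entries with $|r_i^t|>\vartheta_t$. The filters satisfy $\mathbb E\Lambda h_t(\Lambda)=1$, where $\Lambda$ has the limiting, compactly supported, eigenvalue law of $A^*A$. As in [3], the output is formed separately from the message. We allow $\theta_t\in(0,\infty)$ and $\vartheta_t\in(0,\infty]$.

## II. Limits of the known comparisons

The closest earlier work is [1]. Its Theorem III.4 shows that constant amplitude is least favorable for AMP, by applying Jensen's inequality at equal thresholds. That comparison does not control the detection rate, which enters both the OAMP error and the relation between the threshold and $\lambda$. For IST and FISTA, Theorem III.5 of [1] says that a least favorable law, if one exists, has constant amplitude. Existence was supported only by simulations (Empirical Finding 2).

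Other work finds least favorable signals for the final error of a minimax tuned LASSO [5], [6], or studies how equal magnitudes affect variable selection [7]. Asymptotic descriptions of general first order methods exist [8], but they do not order coefficient laws. FISTA is known to oscillate [9], and its linear dynamics were solved in [10]. To our knowledge, the effect of this oscillation on the least favorable law has not been studied.

## III. Main contributions

The entries of $x_o$ are iid copies of $X$, independent of $A$ and $w$. With probability $1-\epsilon$, $X=0$. Otherwise $X=V$, where $\mathbb P(V=0)=0$ and $\mathbb EV^2=1$. We write $F$ for a law with $|V|=1$, and $G$ for any law under which $|V|$ is not constant. Set
$$m_t=\limsup_{N\to\infty}\frac{\mathbb E\|x^t-x_o\|_2^2}{\epsilon N},\qquad M_t=\sup_{u\ge t}m_u .$$
The time to reach accuracy $\alpha$ is at most $t$ exactly when $M_{t+1}\le\alpha$. The definition in [1] therefore reads as follows.

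**Definition III.1.** *$F$ is less favorable than $G$ if, for every tuning of the algorithm on $F$, some tuning on $G$ gives $M_t^G\le M_t^F$ for all $t\ge1$.*

For AMP and OAMP we compute $m_t$ by state evolution, as in [1]; see Section IV-A.

**Theorem III.2.** *Consider AMP, or OAMP with any spectrum and any filters. For all $\epsilon,\delta,\nu,G$ and all thresholds used on $F$, there are thresholds on $G$ such that $m_t^G<m_t^F$ for every $t\ge1$.*

The AMP case, apart from strictness, is the theorem of [1]. The OAMP case covers, for example, random partial orthogonal matrices and ill-conditioned ensembles. The next result concerns the point to which IST and FISTA converge, and needs no retuning.

**Theorem III.3.** *Let $A$ be Gaussian and $\nu>0$. For all $\epsilon,\delta,G$ and every $\lambda>0$, the almost sure limit of $\|x_\lambda-x_o\|_2^2/N$ is strictly smaller under $G$ than under $F$.*

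This ordering of the limits does not extend to the iterates of FISTA. Write $a=\sqrt{2\nu\log(1/\epsilon)}$, the critical LASSO tuning level to first order [11].

**Theorem III.4.** *Fix $G$, $\delta$, $s$ and the law of the matrix entries. There is $a_0>0$ such that, whenever $\epsilon\le a_0$ and $0\le a\le a_0$, $F$ is not less favorable than $G$ for FISTA.*

This covers noiseless measurements and every alternative coefficient ensemble tested in [1]. Combined with [1, Theorem III.5], it shows that for Gaussian matrices and $\nu>0$ in this range, *FISTA has no least favorable law*. The proof gives no practical value of $a_0$, so it does not contradict simulations at moderate sparsity.

The cause is overshoot. When FISTA passes the signal, shrinkage pulls it back by an amount proportional to $\lambda\mathbb E|V|$, and this is largest under $F$. In the same sparse limit, IST does not overshoot.

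**Theorem III.5.** *Fix $G$, $\delta$, $s$, the law of the matrix entries, and $a>0$ with $\mathbb P_G(|V|<a)>0$ and $\mathbb P_G(|V|>a)>0$. Let $\nu=a^2/(2\log(1/\epsilon))$. For all small $\epsilon$, $F$ is less favorable than $G$ for IST. The single choice $\lambda=a$ on $G$ works against every tuning on $F$.*

For Gaussian or uniform $G$ and small $a$, both theorems apply. On the same instances, the finding of [1] is then true for IST and false for FISTA.

## IV. Proofs of the main results

### A. State evolution and calibration

Let $Y=X+\sigma Z$, with $Z$ standard normal and independent of $X$. Define
$$D(\sigma,\theta)=\mathbb P(|Y|>\theta),\qquad W(\sigma,\theta)=\mathbb E\min(Y^2,\theta^2).$$
Gaussian integration by parts gives the errors of the output and of the OAMP message:
$$\begin{aligned}
R&:=\mathbb E(\eta(Y;\theta)-X)^2=W+\sigma^2(2D-1),\\
Q&:=\mathbb E\Big(\frac{\eta(Y;\theta)-DY}{1-D}-X\Big)^2=\frac{W}{(1-D)^2}-\sigma^2 .
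\end{aligned}\tag{1}$$
A subscript will indicate the coefficient law. State evolution is
$$v_0=\epsilon,\qquad \sigma_t^2=\alpha_tv_t+\alpha_t'\nu,\qquad \epsilon m_{t+1}=R(\sigma_t,\theta_t).$$

- For AMP, $\alpha_t=1/\delta$, $\alpha'_t=1$ and $v_{t+1}=R(\sigma_t,\theta_t)$.
- For OAMP, $\alpha_t=\operatorname{Var}(\Lambda h_t(\Lambda))>0$, $\alpha'_t=\mathbb E\Lambda h_t(\Lambda)^2$ and $v_{t+1}=Q(\sigma_t,\vartheta_t)$.

These recursions are established in [12] and [4], [13], under the moment and regularity conditions stated there.

For Gaussian $A$ and $\nu,\lambda>0$, the system
$$\sigma^2=\nu+R(\sigma,\theta)/\delta,\qquad \lambda=\theta\big(1-D(\sigma,\theta)/\delta\big)\tag{2}$$
has a unique solution, and $\|x_\lambda-x_o\|_2^2/N\to\delta(\sigma^2-\nu)$ almost surely [14, Proposition 1.3, Corollaries 1.6 and 1.7].

### B. Coefficient distribution

For $v\ge0$, the variable $|v+Z|$ has density $f_v(y)=2\phi(y)e^{-v^2/2}\cosh(vy)$, where $\phi$ is the standard normal density. Let $d(v,\tau)=\int_\tau^\infty f_v$ and $r(v,\tau)=\mathbb E(\eta(v+Z;\tau)-v)^2$.

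The first lemma is known: part (a) is the argument of [1], and part (b) is from [15].

**Lemma IV.1.** *(a) $R_G(\sigma,\theta)<R_F(\sigma,\theta)$ for $0<\theta<\infty$, and $R(\sigma,\tau\sigma)$ is nondecreasing in $\sigma$. (b) $R(\sigma,\theta)$ is quasi-convex in $\theta$.*

*Proof:* Differentiation gives $\partial r/\partial(v^2)=1-d(v,\tau)$. Thus $r$ is nonnegative and strictly concave in $v^2$, which gives both claims in (a). Also,
$$\frac{\partial_\tau r(v,\tau)}{4\phi(\tau)}=\int_0^v xe^{-x^2/2}\cosh(\tau x)\,dx-\int_0^\infty xe^{-x^2/2-\tau x}\,dx .$$
This is increasing in $\tau$, and remains so after averaging over $v$. This proves (b). ■

Our main tool matches detection rates instead of thresholds. In the language of [16], it orders the laws of $Y^2$ in the excess wealth order.

**Lemma IV.2.** *If $D_G(\sigma,\theta_G)=D_F(\sigma,\theta_F)\in(0,1)$, then $W_G(\sigma,\theta_G)<W_F(\sigma,\theta_F)$. By (1), the same holds for $R$ and $Q$.*

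*Proof:* Rescale so that the noise has variance one and $F$ has amplitude $\bar v=1/\sigma$. Put
$$\Gamma(v,\tau)=\mathbb E\big((v+Z)^2-\tau^2\big)_+=\int_\tau^\infty 2y\,d(v,y)\,dy .$$
Since $\mathbb EY^2$ is the same under both laws, we must show that the average of $\Gamma$ is larger under $G$. We use $\partial_vd(v,y)=f_v(y)\tanh(vy)$ to establish three facts.

(i) *$\Gamma$ is strictly convex in $v^2$.* By (1), $r=v^2-\Gamma+2d$, so $\partial\Gamma/\partial(v^2)=d+\partial_vd/v$. The derivative of this in $v$ is
$$v^{-2}\big(v\tau\coth(v\tau)-1\big)\,\partial_vd>0 .$$

(ii) *For fixed $\tau$, $\Gamma$ is a convex function of $d$ as $v$ varies.* The slope is
$$\frac{\partial_v\Gamma}{\partial_vd}=\int_\tau^\infty 2y\,\frac{\phi(y)\sinh(vy)}{\phi(\tau)\sinh(v\tau)}\,dy .$$
It increases with $v$, because $\sinh(vy)/\sinh(v\tau)$ does for $y>\tau$.

(iii) Since $y\tanh(vy)$ and $\cosh(vy)$ increase with $y$, the same formula gives, for $v>0$,
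$$\frac{\partial_v\Gamma}{\partial_vd}>2\tau\frac{d(v,\tau)}{f_v(\tau)}\ge2\tau\frac{d(0,\tau)}{f_0(\tau)} .$$

Let $d_*$ be the common detection rate. Define $\tau(v)$ and $H(v)$ by
$$(1-\epsilon)d(0,\tau(v))+\epsilon d(v,\tau(v))=d_*,\qquad H(v)=(1-\epsilon)\Gamma(0,\tau(v))+\epsilon\Gamma(v,\tau(v)).$$
With $\bar f=(1-\epsilon)f_0(\tau)+\epsilon f_v(\tau)$, we get $\tau'(v)=\epsilon\,\partial_vd/\bar f>0$. By (iii),
$$H'(v)=\epsilon\,\partial_vd\,\Big(\frac{\partial_v\Gamma}{\partial_vd}-\frac{2\tau d_*}{\bar f}\Big)>0 .$$

The average of $\Gamma$ under $F$ is $H(\bar v)$. Let $\tau_G=\theta_G/\sigma$. If $\tau_G\le\tau(\bar v)$, the claim follows from (i) and Jensen's inequality, since $\Gamma$ decreases in $\tau$.

If $\tau_G>\tau(\bar v)$, choose $v$ with $d(v,\tau_G)=\mathbb E_G\,d(\bar v|V|,\tau_G)$. Then $\tau(v)=\tau_G$, so $v>\bar v$. By (ii) and Jensen's inequality, the average of $\Gamma$ under $G$ is at least $H(v)>H(\bar v)$. ■

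**Lemma IV.3.** *For any coefficient law, $Q^*(\sigma)=\min_{0<\theta\le\infty}Q(\sigma,\theta)$ is attained and is nondecreasing in $\sigma$.*

*Proof:* Let $P=1-D$, and let $f$ be the density of $|Y|$. As $\theta\to0$,
$$W/P^2=f(0)^{-2}\big(1-\tfrac23f(0)\theta+O(\theta^2)\big).$$
Hence $Q$ extends continuously to $\sigma>0$, $\theta\in[0,\infty]$, and its minimum is not at $\theta=0$. In particular $Q^*$ is continuous.

We have $\partial_\theta Q=2k/P^3$, where $k=\theta DP-Wf$. At a finite minimizer,
$$k=0,\qquad \partial_\theta k=DP-\theta f-Wf'\ge0 .$$
The heat equation gives $\partial_{\sigma^2}P=f'/2$ and $\partial_{\sigma^2}W=P-\theta f$. Therefore
$$P^3\,\partial_{\sigma^2}Q=\partial_\theta k+D(\theta f-DP).$$
Since $k=0$ and $W\le\theta^2$, we have $\theta f\ge DP$. So $\partial_{\sigma^2}Q\ge0$ at a finite minimizer. At $\theta=\infty$, $Q=\epsilon$ for all $\sigma$. Thus the continuous function $Q^*$ has nonnegative lower left Dini derivative everywhere, and is nondecreasing. ■

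*Proof of Theorem III.2:* Suppose $v_t^G\le v_t^F$, which holds at $t=0$. Then $\sigma_t^G\le\sigma_t^F$. Put $\tau=\theta_t^F/\sigma_t^F$ and $\theta_t^G=\tau\sigma_t^G$. By Lemma IV.1,
$$R_G(\sigma_t^G,\tau\sigma_t^G)<R_F(\sigma_t^G,\tau\sigma_t^G)\le R_F(\sigma_t^F,\theta_t^F).$$
This gives $m_{t+1}^G<m_{t+1}^F$ and closes the induction for AMP. For OAMP, let $\vartheta_t^G$ minimize $Q_G(\sigma_t^G,\cdot)$. Lemmas IV.2 and IV.3 give
$$v_{t+1}^G=Q_G^*(\sigma_t^G)\le Q_F^*(\sigma_t^G)\le Q_F^*(\sigma_t^F)\le v_{t+1}^F .\qquad\blacksquare$$

*Proof of Theorem III.3:* Let $(\sigma_G,\theta_G)$ solve (2) for $G$. For $F$, the second equation of (2) has a unique solution $\theta(\sigma)$, continuous in $\sigma$. Indeed, its right side is strictly increasing and unbounded where it is positive.

Work first at $\sigma=\sigma_G$, and write $\theta_F=\theta(\sigma_G)$. Choose $\bar\theta$ with $D_G(\bar\theta)=D_F(\theta_F)$. Both laws satisfy $D=\delta(1-\lambda/\theta)$ at their own thresholds. Hence $\theta_G\ge\theta_F$ if and only if $D_G(\theta_G)\ge D_G(\bar\theta)$, that is, $\theta_G\le\bar\theta$. So $\theta_G$ lies between $\theta_F$ and $\bar\theta$. Lemmas IV.1 and IV.2 give
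$$R_G(\theta_G)\le\max\{R_G(\theta_F),R_G(\bar\theta)\}<R_F(\theta_F).$$
Thus $\nu+R_F(\sigma,\theta(\sigma))/\delta>\sigma^2$ at $\sigma=\sigma_G$.

As $\sigma\to\infty$, $\theta(\sigma)/\sigma\to\tau_0$, where $\mathbb P(|Z|>\tau_0)=\delta$, and $R_F/\sigma^2\to\mathbb E(|Z|-\tau_0)_+^2$. This limit is less than $\delta$, because the overshoot of $|Z|$ above $\tau_0$ is stochastically strictly smaller than $|Z|$. The inequality is therefore reversed for large $\sigma$, and the unique solution of (2) for $F$ has $\sigma_F>\sigma_G$. ■

### C. Very sparse signals

We now work along a sequence of instances with $\epsilon,\nu\to0$. We write $\|v\|=\|v\|_2/\sqrt{\epsilon N}$ and normalize inner products in the same way.

Inequalities between random quantities are meant to hold, for each instance far enough along the sequence, with probability tending to one as $N\to\infty$. The terms $o(1)$ and $O(1)$ are deterministic and refer to the sequence of instances. Such bounds pass to $m_t$ by uniform integrability, since $\|x^t\|$ is at most a polynomial in $\|A\|_{\rm op}$ times $\|x_o\|+\|w\|$.

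Replacing $s$ by $\min(s,\|A\|_{\rm op}^{-2})$ changes no limit at fixed $t$. We may therefore assume that the map from $\tilde x^t$ to $x^{t+1}$ is nonexpansive. We may also use the standard bound $\mathcal C(x^t)-\mathcal C(x_\lambda)\le C\|x_\lambda\|_2^2/t$ [17], [18].

Let $S$ be the support of $x_o$, and put $\Delta=A^*A-I$, $\xi=\Delta x_o$ and $\zeta=A^*w$. We use three standard facts.

**(S1)** For fixed $\rho\in(0,1)$ and all $|J|\le\rho N$, $\|\Delta_{JJ}\|_{\rm op}\le C\sqrt{\rho\log(e/\rho)}$. For small $\rho$ this implies $\|v\|_2\le C(\|Av\|_2+\|v_{J^c}\|_1/\sqrt{|J|})$ for all $v$ [19, Chapters 6 and 9].

**(S2)** For fixed $q$, $\|(q\xi+\zeta)_S\|=o(1)$. Off $S$, the empirical law of $q\xi+\zeta$ converges, with its second moment, to $N(0,q^2\epsilon/\delta+\nu)$. The first claim follows from (S1) and $\|\zeta_S\|^2\to\nu$. For the second, the entries are iid given $(x_o,A_S,w)$, and the central limit theorem applies.

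**(S3)** For $\ell\ge0$, both $\mathbb P(|Z|>\ell)$ and $\mathbb E\eta(Z;\ell)^2$ are at most $e^{-\ell^2/2}$. The latter is at least $C^{-1}(1+\ell)^{-3}e^{-\ell^2/2}$.

Define $p_0=1$, $p_{t+1}=(1-s)\tilde p_t$ and $c_t=1-p_t$, so that $c_{t+1}=(1-s)\tilde c_t+s$. For IST, $p_t=(1-s)^t$. For FISTA, put $\cos\omega=\sqrt{1-s}$ with $0<\omega<\pi/2$. Kindermann [10, Theorem 1] showed that
$$p_t=(\cos\omega)^{t+1}\,\frac{C_{t-1}^{(3/2)}(\cos\omega)}{C_{t-1}^{(3/2)}(1)},\qquad t\ge1,\tag{3}$$
where the ratio of Gegenbauer polynomials is at most one in modulus. For both algorithms, then, $p_t\to0$, and for $t\ge1$ we have $|p_t|\le1-s$, $\tilde p_t^2\le1-s$ and $s\le c_t\le2$.

**Lemma IV.4.** *Let $\hat x=\eta(x_o+\zeta;\lambda)$. If $(\epsilon+\nu)/\lambda^2\to0$ and $\|\hat x\|=O(1)$, then $\|x^t-c_t\hat x\|=o(1)$ for each $t$. If $\lambda$ is bounded away from zero, this holds uniformly in $t$.*

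*Proof:* For a constant $c$, put $h=x_o-c\hat x$ and
$$J=S\cup\{i:|\zeta_i|>\lambda/3\}\cup\{i:|(\Delta h)_i|>\lambda/3\}.$$
Chebyshev's inequality gives $|J|/N=o(1)$. Since $h$ is supported in $J$, (S1) gives $\|(\Delta h)_J\|=o(1)$.

Take $c=\tilde c_t$. One step from $c\hat x$ produces
$$\eta\big((1-s)c\hat x+s(x_o+\zeta)+s\Delta h;\,s\lambda\big).$$
This vector vanishes off $J$, and without the term $s\Delta h$ it would equal $c_{t+1}\hat x$. So it is within $o(1)$ of $c_{t+1}\hat x$. Nonexpansiveness and induction prove the first claim.

Now take $c=1$. Then $A^*(y-A\hat x)=(x_o+\zeta-\hat x)+\Delta h$, and the first term lies in $\lambda\,\partial\|\hat x\|_1$. Hence, for all $v$,
$$\mathcal C(\hat x+v)-\mathcal C(\hat x)\ge\tfrac12\|Av\|_2^2+\tfrac\lambda3\|v_{J^c}\|_1-\|(\Delta h)_J\|_2\|v\|_2 .$$
If $\lambda$ is bounded away from zero, (S1) shows that the right side is at least
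$$\epsilon N\big(C^{-1}\min(\|v\|,\|v\|^2)-o(1)\|v\|\big).$$
It follows that $\|x_\lambda-\hat x\|=o(1)$, and then that $\|x^t-\hat x\|\le C/\sqrt t+o(1)$ uniformly in $t$. Together with $c_t\to1$ and the first claim, this gives uniformity. ■

By (S2), $\|\hat x_{S^c}\|^2$ converges to $B(\lambda)=\frac{1-\epsilon}{\epsilon}\mathbb E\eta(\sqrt\nu Z;\lambda)^2$. By (S3), $B(\lambda)\le\nu$ when $\lambda\ge a$. If $\lambda$ is bounded away from zero and $B(\lambda)=O(1)$, the lemma gives, uniformly in $t$,
$$m_t=\mathbb E\big(p_t|V|+c_t\min(|V|,\lambda)\big)^2+c_t^2B(\lambda)+o(1).\tag{4}$$

*Proof of Theorem III.5:* The assumptions give $b:=(\mathbb E_G\min(V^2,a^2))^{1/2}<\min(1,a)$. For IST, $p_t\ge0$. So (4) and Minkowski's inequality show that the tuning $\lambda=a$ achieves
$$\sqrt{m_t^G}\le p_t+c_tb+o(1)<1\qquad\text{for all }t\ge1.$$

Suppose the theorem fails along a sequence $\epsilon\to0$, with tunings $\lambda$ on $F$. After passing to a subsequence, $B(\lambda)$ either tends to infinity or is bounded.

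In the first case, note that one step from $x_o$ equals $s\hat x$ off $S$. Nonexpansiveness gives $s\|\hat x_{S^c}\|\le\|x^{t+1}-x_o\|+\|x^t-x_o\|$. Hence $M_t^F\ge s^2B(\lambda)/4>1$ for all $t$.

In the second case, (S3) forces $\liminf\lambda\ge a$. Then (4) gives $\sqrt{m_t^F}\ge p_t+c_t\min(1,a)-o(1)$. Since $c_t\ge s$, this exceeds $\sqrt{m_t^G}$ for all $t\ge1$.

Both cases contradict the supposed failure. ■

### D. Overshoot of FISTA

**Lemma IV.5.** *For FISTA there is $\varrho<1$ with the following properties.*

*(a) For infinitely many $T$, $p_T\le-e^{-T}$ and $|p_t|\le\varrho|p_T|$ for all $t>T$.*

*(b) If $b_0=0$ and $b_{t+1}=(1-s)\tilde b_t+e_t$, then $|b_T|\le C\sum_{t<T}\varrho^{T-t}|e_t|$.*

*Proof:* By (3) and Darboux's formula [20, Theorem 8.21.8],
$$p_t=C_0\,t^{-3/2}(\cos\omega)^t\big(\cos(t\omega+\varphi)+O(1/t)\big)$$
for some $C_0>0$ and $\varphi$. For infinitely many $T$, the phase $T\omega+\varphi$ is within $\omega/2$ of an odd multiple of $\pi$. Since $\cos(\omega/2)>\cos\omega>1/e$, part (a) follows.

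The transfer matrices of the recursion in (b) converge to a matrix of spectral radius $\sqrt{1-s}<1$. Their products therefore decay geometrically, which gives (b). ■

The main difficulty below is that $G$ may use a tuning too small for Lemma IV.4 to apply.

*Proof of Theorem III.4:* Suppose $F$ is less favorable than $G$ along a sequence with $\epsilon,a\to0$. After passing to a subsequence, either $\nu/\epsilon\to\infty$, or $\nu\le K\epsilon$ for a constant $K$.

Take a large $T$ from Lemma IV.5(a), and use $\lambda=e^{-T^2}$ on $F$. Both are held fixed along the sequence. Constants below do not depend on $T$. Let $\lambda'$ be a tuning with $M_t^G(\lambda')\le M_t^F(\lambda)$ for all $t\ge1$. From now on $x^t$ denotes the iterates on $G$.

*Step 1: constraints on $\lambda'$.* By (4), $\sqrt{m_t^F}=|p_t+c_t\lambda|+o(1)$ uniformly in $t$. Using $|p_t|\le1-s$ and Lemma IV.5(a), we obtain
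$$\sqrt{m_1^G}\le1-s+s\lambda+o(1),\qquad \sqrt{m_T^G}\le|p_T|-c_T\lambda+o(1),\qquad \limsup_t m_t^G\le\lambda^2+o(1).\tag{5}$$

Let $\mu=\mathbb E_G|V|<1$, and fix $k\in(1,\min(2,1/\mu))$. Eventually $\lambda'\le k\lambda$. Otherwise (4) and (5) would give $\mathbb E_G\min(V^2,k^2\lambda^2)\le\lambda^2$. This is false for small $\lambda$, because $V$ has no atom at zero.

Next, $x^1=s\eta(x_o+\xi+\zeta;\lambda')$. Its error on $S$ has norm at least $1-s-2\lambda-o(1)$. Put $u=x^1_{S^c}$ and $\sigma^2=\epsilon/\delta+\nu$. The first bound in (5) and (S2) give
$$\|u\|^2\le C\lambda,\qquad \frac{\sigma^2}{\epsilon}\,\mathbb E\eta(Z;\lambda'/\sigma)^2\le C\lambda.\tag{6}$$

We will show that
$$\langle x_o,x^T-x_o\rangle\ge|p_T|-c_T\mu\lambda'-\varepsilon_T\lambda-o(1),\tag{7}$$
where $\varepsilon_T\to0$ as $T\to\infty$. Since $\|x_o\|=1+o(1)$, $c_T>1$ and $k\mu<1$, this contradicts the second bound in (5) for large $T$.

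If $\nu/\epsilon\to\infty$, then (6) gives $\lambda'/\sigma\to\infty$ and $B(\lambda')=O(1)$. Lemma IV.4 yields $\langle x_o,x^T\rangle\ge c_T(1-\mu\lambda')-o(1)$, which proves (7). For the rest of the proof assume $\nu\le K\epsilon$.

*Step 2: false detections.* Define $\ell$ by $e^{-\ell^2/2}=T^4\lambda$, so that $1\le\ell\le\sqrt2\,T$. For large $T$, (6) and (S3) give
$$\lambda'\ge\theta:=\ell\sigma\ge\sqrt\epsilon.$$
In particular $u$ has at most $T^4\lambda N$ nonzero entries.

Let $g^t=\tilde p_t\xi+\zeta$. For $t\ge1$, its limiting variance off $S$ is at most $\big(1-\frac{s}{1+K\delta}\big)\sigma^2$. By (S2) and (S3), there are constants $\kappa,\gamma\in(0,1/2)$ such that, for large $T$ and $1\le t\le T$,
$$\|\eta(g^t_{S^c};(1-2\kappa)\theta)\|\le\lambda^{1/2+\gamma},\qquad \|\eta(u;s\kappa\theta)\|\le\lambda^{1/2+\gamma},\tag{8}$$
and the first of these vectors has at most $\lambda N$ nonzero entries. For the second bound we used $\eta(u;s\kappa\theta)=s\eta(g^0_{S^c};\lambda'+\kappa\theta)$.

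Since $\theta^2\ge\epsilon$, every vector $z$ satisfies
$$\#\{i:|(\Delta z)_i|>\kappa\theta\}\le C\|z\|^2N.\tag{9}$$
Apply (S1) to the union of $S$, the support of $u$, and the set in (9) for $z=u$. This union has size at most $CT^4\lambda N$, so the bound in (S1) is at most $CT^3\sqrt\lambda$. With (6), we get
$$\|(\Delta u)_S\|+\|\eta(\Delta u;\kappa\theta)\|\le CT^3\lambda.\tag{10}$$

*Step 3: the remaining error.* Put $v^t=x^t-c_tx_o-\mathbf 1_{\{t=1\}}u$. Let $\chi_1=1$, $\chi_2=-1/4$, and $\chi_t=0$ otherwise. Then $\tilde x^t=\tilde c_tx_o+\tilde v^t+\chi_tu$, and
$$x^{t+1}=\eta\Big(c_{t+1}x_o+(I-sA^*A)\tilde v^t+(1-s)\chi_tu-s\chi_t\Delta u+sg^t;\ s\lambda'\Big).\tag{11}$$
We have $v^0=0$ and $\|v^1\|\le C\lambda$.

On $S$, thresholding moves each entry by at most $2\lambda$. Off $S$, we use
$$|\eta(x+x';\alpha+\alpha')|\le|\eta(x;\alpha)|+|\eta(x';\alpha')|$$
and divide the threshold $s\theta\le s\lambda'$ among the last four terms of (11), in the amounts $0$, $s\kappa\theta$, $s\kappa\theta$ and $s(1-2\kappa)\theta$. By (S2), (8) and (10), $\|v^{t+1}\|\le2\|\tilde v^t\|+C\lambda^{1/2+\gamma}$ for $1\le t<T$. Hence
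$$\|v^t\|\le C^T\lambda^{1/2+\gamma}\le\sqrt\lambda\qquad(t\le T).\tag{12}$$

A coordinate off $S$ can become nonzero for the first time at step $t+1\ge2$ only if
$$|g_i^t|>(1-2\kappa)\theta\quad\text{or}\quad|(\Delta(\tilde v^t+\chi_tu))_i|>\kappa\theta .$$
By Step 2, (6) and (12), at most $C\lambda N$ coordinates do so at each step. Thus $x_o,v^1,\dots,v^T$ are supported in a common set of size at most $CT^4\lambda N$. Then (S1) and (12) give
$$|\langle x_o,\Delta\tilde v^t\rangle|\le C^T\lambda^{1+\gamma}\qquad(t<T).\tag{13}$$

*Step 4: the component along the signal.* Thresholding in (11) subtracts $s\lambda'\psi$ for some $\psi\in\partial\|x^{t+1}\|_1$. If $i\in S$ and $\psi_i\ne\operatorname{sign}(x_{o,i})$, then $x_i^{t+1}x_{o,i}\le0$, so $|v_i^{t+1}|\ge s|x_{o,i}|$. By the Cauchy–Schwarz inequality,
$$|\langle x_o,\psi\rangle-\mu|\le C\|v^{t+1}\|+o(1).$$

Let $b_t=\langle x_o,v^t\rangle+c_t\mu\lambda'$. Take the inner product of (11) with $x_o$, and use $\langle x_o,u\rangle=0$ and $c_{t+1}=(1-s)\tilde c_t+s$. By (S2), (10), (12) and (13),
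$$b_{t+1}=(1-s)\tilde b_t+e_t,\qquad |e_t|\le CT^3\lambda|\chi_t|+C^T\lambda^{1+\gamma}.$$
The first error term is present only for $t=1,2$. Lemma IV.5(b) therefore gives
$$|b_T|\le\big(CT^3\varrho^T+C^Te^{-\gamma T^2}\big)\lambda .$$
The factor in parentheses tends to zero as $T\to\infty$. Finally,
$$\langle x_o,x^T-x_o\rangle=|p_T|-c_T\mu\lambda'+b_T+o(1),$$
which proves (7). ■

## V. Conclusion

Constant amplitude is least favorable for OAMP with any spectrum, and it maximizes the Gaussian LASSO error at every fixed $\lambda$. It is not least favorable for FISTA, because shrinkage corrects overshoot best when all amplitudes are equal. For IST we proved the comparison only for very sparse signals at the noise levels of Theorem III.5. Whether it holds for all $\epsilon$ and $\nu$ remains open.

## References

[1] A. Maleki and R. Baraniuk. Least favorable compressed sensing problems for first order methods. *Proc. IEEE ISIT*, 2011.

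[2] D. L. Donoho, A. Maleki, and A. Montanari. Message passing algorithms for compressed sensing. *Proc. Nat. Acad. Sci.*, 2009.

[3] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[4] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[5] D. L. Donoho, A. Maleki, and A. Montanari. The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[6] D. L. Donoho, I. Johnstone, A. Maleki, and A. Montanari. Compressed sensing over $\ell_p$-balls: minimax mean square error. arXiv:1103.1943.

[7] H. Wang, Y. Yang, and W. J. Su. The price of competition: effect size heterogeneity matters in high dimensions. arXiv:2007.00566.

[8] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[9] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. arXiv:1503.03703.

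[10] S. Kindermann. Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. arXiv:2101.08168.

[11] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[12] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[13] K. Takeuchi. A unified framework of state evolution for message-passing algorithms. arXiv:1901.03041.

[14] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012. Numbering as in arXiv:1008.2581.

[15] A. Mousavi, A. Maleki, and R. Baraniuk. Consistent parameter estimation for LASSO and approximate message passing. *Ann. Statist.*, 2018.

[16] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[17] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

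[18] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 2015.

[19] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
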